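# A Positivstellensatz for smooth functions without second order conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be non-negative on a set $\{c_1\ge 0,\dots,c_m\ge 0\}$ defined by smooth constraints, whose active gradients are independent at the zeros of $f$. We construct identities $f=\sum_j g_j^2+\sum_i c_i\lambda_i$ with $\lambda_i\ge0$, assuming nothing about the Hessian of $f$ or the shape of its set of zeros. Their regularity is governed by the largest number $k$ of active constraints with vanishing Lagrange multiplier at a zero. If $k\le1$ and $f\in C^{3,1}$, one can take $g_j\in C^{1,1/2}$ and $\lambda_i\in C^{1,1}$. In dimension at least four, and for a Hölder exponent $s\ge2$, half of the $s$ derivatives of $f$ can always be preserved if and only if $s\le 4-\min(k,2)$. For $k=1$, the class $C^{1,1}$ is optimal for the multipliers, even for polynomials. For the squares, the Fefferman–Phong class $C^{1,1}$ is out of reach: an explicit polynomial on a half-space allows no better than $C^{1,2/3}$. We do not determine the best exponent between $1/2$ and $2/3$ for smooth $f$.

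## 1. Introduction

A Positivstellensatz turns an inequality which holds under constraints into an identity which makes it evident. For polynomials, such identities underlie the sum of squares hierarchies. Kernel methods extend these hierarchies to smooth objectives, with guarantees that depend on the regularity of the functions being squared [19].

Marteau-Ferey, Bach and Rudi [12] obtain regular decompositions without constraints, under a normal Hessian condition. They ask for second order conditions giving a constrained version. We show that a constrained decomposition exists with no second order condition, and we study how regular it can be.

### Problem setting

For $\sigma=j+\alpha$ with $j\in\mathbb N$ and $0<\alpha\le1$, write $\mathrm{Lip}^\sigma=C^{j,\alpha}$. Thus $\mathrm{Lip}^2=C^{1,1}$ and $\mathrm{Lip}^4=C^{3,1}$. On manifolds these classes are understood locally.

Let $M$ be a smooth $d$-dimensional manifold, let $c_1,\dots,c_m\in C^\infty(M)$, and let $f$ be non-negative on $K=\{c_1\ge0,\dots,c_m\ge0\}$. A *certificate* for $f$ is an identity
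$$
f=|g|^2+\sum_{i=1}^m c_i\lambda_i,\qquad g:M\to\mathbb R^N,\quad \lambda_i:M\to[0,\infty), \tag{1.1}
$$
valid on all of $M$. We call the $\lambda_i$ *multiplier functions*.

Let $\mathcal Z=\{x\in K: f(x)=0\}$. We use the usual constraint qualification:

**(LI)** At each $x\in\mathcal Z$, the differentials $dc_i(x)$ with $c_i(x)=0$ are linearly independent.

Then $df(x)=\sum\mu_i(x)\,dc_i(x)$ for unique Lagrange multipliers $\mu_i(x)\ge0$, the sum running over the active constraints. An active constraint is *weakly active* if $\mu_i(x)=0$. The *degeneracy* of the problem is the largest number of weakly active constraints at a point of $\mathcal Z$.

Degeneracy zero is strict complementarity. On a ball, or any domain with smooth boundary given by one regular constraint, every $f$ has degeneracy at most one.

### 1.1. Intuition and previous results

Without constraints, the reference result is the following. The case $s=4$ is due to Fefferman and Phong [5]; see [6] for a proof, and [9, 11] for Hölder versions.

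**Theorem 1.1 (Fefferman–Phong).** *Let $2<s\le4$. A non-negative $\mathrm{Lip}^s$ function on a ball of $\mathbb R^d$ equals $|g|^2$ on the concentric ball of half the radius, where $g\in\mathrm{Lip}^{s/2}$ has at most $N(d,s)$ components. The norm of $g$ is bounded in terms of $d$, $s$, the radius and the norm of the function.*

For $d\ge4$, there are smooth non-negative functions which are not finite sums of squares of $C^2$ functions [2]. So the range of $s$ cannot be enlarged.

Now consider one constraint $t\ge0$, in coordinates $(t,y)$. At a zero with $t=0$ and $\partial_tf>0$, we have $f=f(0,y)+t\lambda$ with $\lambda>0$, and Theorem 1.1 applies to $f(0,y)$.

The difficulty is at zeros where $\partial_tf=0$. Every nearby zero with $t>0$ forces $\lambda=0$, and every nearby zero with $t=0$ forces $\lambda=\partial_tf$. Both kinds can accumulate at the same point. One must interpolate these values while keeping both $\lambda$ and $f-t\lambda$ non-negative.

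### Contribution

**Theorem 1.2.** *Let $2<s\le4$, let $f\in\mathrm{Lip}^s(M)$ be non-negative on $K$, and assume (LI). Then $f$ has a certificate with $N\le N(d,s)$ and the following regularity.*

- **(a)** *If the degeneracy is $0$, then $g\in\mathrm{Lip}^{s/2}$ and each $\lambda_i$ is a finite sum of squares of $\mathrm{Lip}^{s-1}$ functions.*
- **(b)** *If the degeneracy is at most $1$, then $g\in\mathrm{Lip}^{\min(s,3)/2}$ and $\lambda_i\in\mathrm{Lip}^{s/2}$.*
- **(c)** *For any degeneracy, $g$ and the $\lambda_i$ can be taken locally Lipschitz. Here $f\in C^{1,1}$ suffices.*

The main part is (b). Part (a) follows quickly from Theorem 1.1, and (c) from an explicit formula. The next theorem shows that each loss of regularity is real.

**Theorem 1.3.** *The following statements hold in every neighborhood of the origin.*

- **(a)** *For $3<s\le4$, some $\mathrm{Lip}^s$ function, non-negative on a half-space of $\mathbb R^3$, has no certificate with $g\in\mathrm{Lip}^\sigma$ and $\sigma>1+s/6$. For $s=4$, it is the polynomial*
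$$
t^3-3w^2z^2t+z^4+w^6z^2\qquad\text{on }\{t\ge0\}.
$$
- **(b)** *For $2<s<4$, some $\mathrm{Lip}^s$ function, non-negative on a half-space of $\mathbb R^3$, has no certificate with $\lambda\in\mathrm{Lip}^\sigma$ and $\sigma>s/2$. Some quartic polynomial, non-negative on a half-space of $\mathbb R^4$, has no certificate in which $\lambda$ has a second order Taylor expansion at $0$.*
- **(c)** *Some $C^\infty$ function, non-negative on $\{t_1,t_2\ge0\}\subset\mathbb R^4$, has no certificate with $g\in C^1$. This remains true if a term $t_1t_2\lambda_{12}$ with $\lambda_{12}\ge0$ is allowed in (1.1).*

**Corollary 1.4.** *Fix $d\ge4$ and $k\ge 0$, and consider all problems satisfying (LI) with degeneracy at most $k$.*

1. *Let $s\ge2$. Every such problem with $f\in\mathrm{Lip}^s$ has a certificate with $g,\lambda_i\in\mathrm{Lip}^{s/2}$ if and only if $s\le4-\min(k,2)$.*
2. *For $f\in C^\infty$, ask that $f=S_0+\sum c_iS_i$, with every $S_i$ a finite sum of squares of $\mathrm{Lip}^\sigma$ functions. The largest $\sigma$ for which this is always possible is $2$ if $k=0$, $1$ if $k=1$, and $1/2$ if $k\ge2$.*

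Corollary 3.1 below gives a version for one constraint which need not satisfy any constraint qualification.

### Background

*Polynomials.* Putinar's theorem [18] treats strictly positive polynomials; see [1] for recent degree bounds. When zeros are present, the boundary Hessian conditions of Marshall [13] and Nie [14] combine strict complementarity with second order sufficiency. For a quadratic objective and one strictly feasible quadratic constraint, the S-lemma [17] needs neither. Theorem 1.2(b) can be read as an S-lemma for smooth functions.

The substitution $t=u^2$ gives constrained certificates for power series in two variables [3]. Combined with Theorem 1.1, it only gives an identity on $\{t\ge0\}$ involving functions of $\sqrt t$, which need not be differentiable in $t$.

*Differentiable functions.* Finding $\lambda\ge0$ with $f-t\lambda\ge0$ is a smooth selection problem. Fefferman, Israel and Luli [4] prove finiteness principles for such problems, and Jiang and Luli [8] study linear inequalities on the line. We do not use these results.

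Our proof keeps the scheme of Fefferman and Phong: localization at a variable scale, followed by induction on the dimension. Two steps are added. One is a second, anisotropic localization. The other removes the dependence of the multiplier on $t$, by restricting a certificate to the hypersurface $\{\partial_tf=\lambda\}$.

### Organisation of the work

Section 2 states the local results. Section 3 deduces Theorem 1.2. Section 4 proves the main local theorem. Section 5 proves Theorem 1.3 and Corollary 1.4, and Section 6 discusses what remains open. Two standard tools are proved in the appendices.

## 2. Local certificates (Euclidean case)

### Definitions and notations

We write $B_r$ for the ball of radius $r$ centered at $0$, and $\|\cdot\|_\sigma$ for the norm of $\mathrm{Lip}^\sigma$. We set $u_\pm=\max(\pm u,0)$. For $\sigma>1$, products, compositions and the implicit function theorem preserve $\mathrm{Lip}^\sigma$, with bounds.

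In Sections 2 and 4 and Appendix B, we fix $2<s\le4$ and put
$$
a=\tfrac12\min(s,3),\qquad b=\tfrac s2,\qquad\text{so that}\qquad 1<a\le b\le 2a-1\le s-1. \tag{2.1}
$$

### 2.1. One constraint

**Theorem 2.1.** *For each $d\ge1$ there are $r,C,N$, depending only on $d$ and $s$, with the following property. Let $f(t,y)$ be defined on $B_1\subset\mathbb R\times\mathbb R^{d-1}$, with $\|f\|_s\le1$ and $f\ge0$ for $t\ge0$. Then on $B_r$,*
$$
f=|g|^2+t\lambda,\qquad g:B_r\to\mathbb R^N,\qquad\lambda\ge0,\qquad \|g\|_a+\|\lambda\|_b\le C. \tag{2.2}
$$

*Main steps of the proof.* A first rescaling makes the second order Taylor polynomial of $f$ of size one. Unless this polynomial is close to a multiple of $t^2$, we conclude directly or eliminate one of the variables $y$.

In the remaining case $f$ is strongly convex in $t$. We then rescale $y$ by $\rho$, $t$ by $\rho^{s/2}$ and $f$ by $\rho^s$. This preserves the convexity and leads back to the earlier cases. The resulting certificates vary too quickly in $t$ to be used as they are. We convert them into certificates with multipliers independent of $t$, and glue those. The details are in Section 4.

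### 2.2. Several constraints

**Proposition 2.2.** *Let $f$ be a function on $\mathbb R^k\times\mathbb R^{d-k}$ with $L$-Lipschitz gradient, $L>0$, and non-negative on $\{t_1,\dots,t_k\ge0\}$. Then $f=g^2+\sum t_i\lambda_i$, with $g$ and $\lambda_i\ge0$ Lipschitz.*

*Proof.* We use the multipliers of a projected gradient step. Put
$$
\lambda_i=(\partial_{t_i}f-Lt_i)_+,\qquad \lambda=(\lambda_1,\dots,\lambda_k,0),\qquad v=(\lambda-\nabla f)/L,\qquad F=f-\sum t_i\lambda_i.
$$
For $i\le k$ we have $t_i+v_i\ge0$ and $\lambda_i(t_i+v_i)=0$. Hence
$$
0\le f(x+v)\le f+\nabla f\cdot v+\tfrac L2|v|^2=F-\tfrac L2|v|^2 .
$$
Almost everywhere, $\nabla F=-Lv-\sum t_i\nabla\lambda_i$. Now $\nabla\lambda_i=0$ almost everywhere on $\{\lambda_i=0\}$, and $t_i=-v_i$ off this set. So $|\nabla F|\le C|v|\le C'\sqrt F$. The functions $\sqrt{F+\varepsilon}$ are therefore uniformly Lipschitz, and we take $g=\sqrt F$. ∎

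## 3. Global certificates on manifolds

*Proof of Theorem 1.2.* We first find a certificate near each $x\in M$.

If $f(x)>0$, take $g=\sqrt f$. If $c_i(x)<0$ for some $i$, take a constant $g$ with $g^2>f(x)$, and $\lambda_i=(g^2-f)/|c_i|$. The other multipliers are zero.

If $x\in\mathcal Z$, (LI) provides coordinates $(u,t,y)$ centered at $x$. Here the $u_i$ are the active constraints with $\mu_i>0$, and the $t_i$ are the weakly active ones. Write
$$
f(u,t,y)=f(0,t,y)+\sum_iu_i\int_0^1\partial_{u_i}f(ru,t,y)\,dr. \tag{3.1}
$$
The integrals are positive near $x$, so they are squares of $\mathrm{Lip}^{s-1}$ functions. To $f(0,t,y)$ we apply Theorem 1.1 in case (a). In case (b) we apply Theorem 1.1 or, after rescaling, Theorem 2.1. In case (c) we multiply by a cutoff and apply Proposition 2.2.

By Ostrand's theorem [15], the resulting cover of $M$ has a locally finite open refinement which is a union of $d+1$ families of disjoint sets. Take a subordinate smooth partition with $\sum\chi_j^2=1$. If $(g^j,\lambda_i^j)$ are the local certificates, then
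$$
f=\sum_j|\chi_jg^j|^2+\sum_ic_i\sum_j\chi_j^2\lambda_i^j .
$$
Within one family the supports are disjoint, so the sum of the squared norms is the squared norm of the sum. This bounds the number of squares, including those in the $\lambda_i$ in case (a). ∎

For one constraint, (LI) can be replaced by a quadratic penalty bound. The set $\{c\ge0\}$ may then be any closed set.

**Corollary 3.1.** *Let $2<s\le4$ and $f,c\in\mathrm{Lip}^s(M)$. Suppose that $f+A(c_-)^2\ge0$ for some constant $A\geq 0$. Then $f=|g|^2+c\lambda$, with $g\in\mathrm{Lip}^{\min(s,3)/2}$ and $0\le\lambda\in\mathrm{Lip}^{s/2}$.*

*Proof.* The function $f(x)+A(t-c(x))^2$ on $\mathbb R\times M$ is non-negative for $t\ge0$. Apply Theorem 1.2(b) and substitute $t=c(x)$. ∎

**Remark 3.2 (second order conditions).** Formula (3.1) also gives sufficient conditions of the kind requested in [12]. Let $f\in C^p$, $p\ge2$, and assume (LI). Suppose that at each zero, the restriction of $f$ to $\{u=0\}$ is locally non-negative and satisfies the normal Hessian condition of [12]. The local theorem of [12] makes this restriction a sum of at most $d$ squares of $C^{p-2}$ functions. The proof above then gives $g\in C^{p-2}$, with each $\lambda_i$ a finite sum of squares of $C^{p-1}$ functions.

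## 4. Proof of the local decomposition

We prove Theorem 2.1 by induction on $d$. For $d=1$ there is no variable $y$, type III below does not occur, and the induction hypothesis is never used.

A *bounded family* is a set of functions on a fixed neighborhood of $0$ which are non-negative for $t\ge0$ and bounded in $\mathrm{Lip}^s$. It is *certifiable* if all its members satisfy (2.2) with the same $r,C,N$. We must show that every bounded family is certifiable.

A family is certifiable as soon as each sequence in it has a certifiable subsequence. Indeed, otherwise we could choose $f_n$ for which (2.2) fails with $r=1/n$ and $C=N=n$.

By the Arzelà–Ascoli theorem, it thus suffices to consider sequences $f_n\to f_\infty$, where all derivatives of order less than $s$ converge locally uniformly. We may discard finitely many terms. The limit has one of five types:

- **I.** $f_\infty(0)>0$.
- **II.** $f_\infty(0)=0$ and $\partial_tf_\infty(0)>0$.
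- **III.** $f_\infty(0)=0$, $\nabla f_\infty(0)=0$ and $\nabla_y^2f_\infty(0)\ne0$.
- **IV.** The second order Taylor polynomial of $f_\infty$ at $0$ is $\gamma t^2$, with $\gamma>0$.
- **V.** That polynomial is zero.

To see this, suppose $f_\infty(0)=0$. Then $\nabla_yf_\infty(0)=0$ and $\partial_tf_\infty(0)\ge0$. If the whole gradient vanishes, the Hessian is non-negative on a half-space, hence positive semi-definite.

### 4.1. The first three types

**Lemma 4.1.** *If $f_\infty$ has type I, II or III, a tail of $(f_n)$ is certifiable.*

*Proof.* For type I, take $g=\sqrt{f_n}$ and $\lambda=0$.

For type II, take $\lambda=\int_0^1\partial_tf_n(rt,y)\,dr$. It is positive on a fixed ball and bounded in $\mathrm{Lip}^{s-1}$. Apply Theorem 1.1 to $f_n-t\lambda=f_n(0,y)$.

For type III, rotate $y=(y_1,y')$ so that $\partial_{y_1}^2f_\infty(0)>0$. On a fixed box around $0$ and for large $n$, $f_n$ is uniformly strongly convex in $y_1$, with an interior minimizer on each fiber. Lemma B.1 gives $f_n=S_n^2+D_n(t,y')$, where $S_n$ is bounded in $\mathrm{Lip}^a$ and $D_n=\min_{y_1}f_n$. The $D_n$ form a bounded family in dimension $d-1$, which is certifiable by induction. ∎

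### 4.2. Making the multiplier independent of $t$

Define
$$
\rho_f(y)=\max\Big\{\max_{|\alpha|<s}|\partial_y^\alpha f(0,y)|^{\frac1{s-|\alpha|}},\ \max_{|\alpha|\le1}|\partial_y^\alpha\partial_tf(0,y)|^{\frac1{b-|\alpha|}}\Big\}. \tag{4.1}
$$
If $f_\infty$ has type IV or V, then $\rho_{f_\infty}(0)=0$. For derivatives of order at most two, this follows from the definition of the types. If $s>3$, the third derivatives of $f_\infty(0,\cdot)$ vanish at $0$ as well, because this function is non-negative.

**Lemma 4.2.** *Let $\gamma>0$ and $R=1+2/\gamma$. Consider a bounded family of functions $F(T,Y)$ on $[-R,R]\times B_1$, with $\partial_T^2F\ge\gamma$ and $\rho_F(0)=1$. There are $r,C,N$ such that every member satisfies*
$$
\min_{T}\big(F(T,Y)-T\Lambda(Y)\big)=|G(Y)|^2\qquad (Y\in B_r), \tag{4.2}
$$
*for some $\Lambda\ge0$ and $G:B_r\to\mathbb R^N$ with $\|G\|_a+\|\Lambda\|_b\le C$. The minimum is attained in $(-R,R)$.*

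*Proof.* As before, it suffices to treat a subsequence of a convergent sequence $F_n\to F_\infty$. Since $|\partial_TF_n(0)|\le1$, the function $F_n(\cdot,Y)$ has an interior minimizer for $Y$ in a fixed ball. By Lemma B.1, its minimum value $D_n(Y)$ is bounded in $\mathrm{Lip}^s$.

*Case 1: $\partial_TF_\infty(0)>0$.* Take $\Lambda=\partial_TF_n(0,Y)$. The minimum in (4.2) is then $F_n(0,Y)\ge0$, and Theorem 1.1 applies.

*Case 2: $\partial_TF_\infty(0)<0$.* Take $\Lambda=0$. For $Y$ near $0$ the minimizer is positive. So $D_n\ge0$, and Theorem 1.1 applies.

*Case 3: $\partial_TF_\infty(0)=0<F_\infty(0)$.* Here $D_n(0)\to F_\infty(0)>0$. Take $\Lambda=0$ and $G=\sqrt{D_n}$.

*Case 4: $\partial_TF_\infty(0)=F_\infty(0)=0$.* Since $\rho_{F_\infty}(0)=1$, the limit has type III. Lemma 4.1 gives certificates $F_n=|g_n|^2+T\lambda_n$ on a fixed ball, with uniform bounds. As $a,b>1$, we may assume that $g_n\to g_\infty$ and $\lambda_n\to\lambda_\infty$ in $C^1$.

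The limit identity gives $g_\infty(0)=0$. Differentiating it in $T$ gives $\lambda_\infty(0)=0$. Since $\lambda_\infty\ge0$ on a full ball, we also get $\nabla\lambda_\infty(0)=0$.

Put $H_n=\partial_TF_n-\lambda_n$. These functions are bounded in $\mathrm{Lip}^b$. They converge in $C^1$ to a function $H_\infty$ with $H_\infty(0)=0$ and $\partial_TH_\infty(0)\ge\gamma$. So on a fixed box and for large $n$, we have $\partial_TH_n\ge\gamma/2$, and $H_n$ changes sign on each fiber. Its zero set there is a graph $T=\theta_n(Y)$, with $\theta_n$ bounded in $\mathrm{Lip}^b$. Set
$$
\Lambda(Y)=\lambda_n(\theta_n(Y),Y),\qquad G(Y)=g_n(\theta_n(Y),Y).
$$
The equation $H_n=0$ says that $\theta_n(Y)$ is a critical point of the convex function $T\mapsto F_n(T,Y)-T\Lambda(Y)$. It is therefore the minimizer. Evaluating the certificate at this point gives (4.2). ∎

### 4.3. Type IV: anisotropic localization

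**Lemma 4.3.** *If $f_\infty$ has type IV, a tail of $(f_n)$ is certifiable.*

*Proof.* Write $f=f_n$ and $\rho=\rho_f$. All bounds below are independent of $n$.

*Step 1: the dual function.* On a fixed box around $0$ we have $\partial_t^2f\ge\gamma$. For $(y,\ell)$ in a fixed neighborhood of $0$, the function $t\mapsto f(t,y)-\ell t$ has an interior minimizer $\theta(y,\ell)$. Lemma B.1 gives
$$
f(t,y)-\ell t=S(t,y,\ell)^2+D(y,\ell), \tag{4.3}
$$
where $D$ is the minimum value and $S$ is bounded in $\mathrm{Lip}^{2a-1}$. By (2.1), it suffices to find a small function $\lambda(y)\ge0$, bounded in $\mathrm{Lip}^b$, such that $D(y,\lambda(y))$ is the squared norm of a map bounded in $\mathrm{Lip}^a$.

*Step 2: rescaling.* Since $\rho_{f_\infty}(0)=0$, we can make $\rho$ as small as we wish on a ball $B_\delta$, by decreasing $\delta$ and taking $n$ large. For $y_0\in B_\delta$ with $\rho_0=\rho(y_0)>0$, let
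$$
F(T,Y)=\rho_0^{-s}f(\rho_0^{\,b}T,\ y_0+\rho_0Y).
$$
The derivative $\partial_T^j\partial_Y^\alpha$ acquires the factor $\rho_0^{jb+|\alpha|-s}$. The derivatives with a negative exponent are exactly those in (4.1), and for $F$ they are at most $1$ at the origin. The other derivatives of order less than $s$ do not increase. Neither does the top Hölder seminorm, since $b\ge1$.

Thus the functions $F$ are bounded in $\mathrm{Lip}^s$ on any prescribed bounded set, once $\rho$ is small enough for them to be defined there. They satisfy $\partial_T^2F\ge\gamma$, because $2b=s$. Moreover,
$$
\rho_F(Y)=\rho(y_0+\rho_0Y)/\rho_0 .
$$
The functions $\rho_F$ are equicontinuous and equal $1$ at the origin. So $\rho$ is slowly varying in the sense of Appendix A, and Lemma 4.2 applies to the family of all these $F$.

*Step 3: gluing the multipliers.* Apply Lemma A.1 to $U=\{y\in B_\delta:\rho(y)>0\}$, with $\varepsilon$ smaller than the radius in Lemma 4.2. We get balls with centers $y_j$ and radii $\varepsilon\rho_j$, and cutoffs $\chi_j$. On the $j$-th ball, write $Y=(y-y_j)/\rho_j$ and
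$$
\lambda_j=\rho_j^{\,b}\Lambda_j(Y),\qquad g_j=\rho_j^{\,b}G_j(Y).
$$
An interior minimizer of a convex function is global, so (4.2) reads $D(y,\lambda_j)=|g_j|^2$.

Put $\lambda=\sum\chi_j^2\lambda_j$. By Lemma A.1 it is bounded in $\mathrm{Lip}^b$. Also $0\le\lambda,\lambda_j\le C\sup\rho^{\,b}$, so these values lie in the range of $\ell$ allowed in Step 1.

*Step 4: the gluing error is a sum of squares.* Let $\bar t=\theta(y,\lambda(y))$. The function $f-\ell t$ is affine in $\ell$. Hence on $U$, by (4.3),
$$
D(y,\lambda)=\sum_j\chi_j^2\big(f(\bar t,y)-\lambda_j\bar t\big)=\sum_j\chi_j^2\Big(S(\bar t,y,\lambda_j)^2+|g_j|^2\Big). \tag{4.4}
$$
Where $\rho=0$, we have $f(0,y)=\partial_tf(0,y)=\lambda=0$. Both ends of (4.4) then vanish, so it holds on all of $B_\delta$.

It remains to bound $S(\bar t,y,\lambda_j)$. Substitute $t=\rho_j^{\,b}T$ and $\ell=\rho_j^{\,b}L$, so that $f-\ell t=\rho_j^{\,s}(F-LT)$. Then $\rho_j^{-b}\theta$ and $\rho_j^{-b}S$ are the minimizer and the signed square root that Lemma B.1 associates with $F-LT$. They are therefore bounded in $\mathrm{Lip}^{2a-1}$ on bounded sets of $(T,Y,L)$.

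As functions of $Y$, both $\rho_j^{-b}\lambda_j$ and $\rho_j^{-b}\lambda$ are bounded in $\mathrm{Lip}^b$. For the latter, we use that each ball meets boundedly many others, all of comparable radius. By composition, $\rho_j^{-b}S(\bar t,y,\lambda_j)$ is bounded in $\mathrm{Lip}^b$ as a function of $Y$.

Since $b\ge a$, Lemma A.1 groups the terms of (4.4) into boundedly many squares of functions bounded in $\mathrm{Lip}^a$. ∎

### 4.4. Type V: isotropic localization

Suppose finally that $f_\infty$ has type V. For $f=f_n$, define
$$
\rho(x)=\max_{|\alpha|\le2}|\partial^\alpha f(x)|^{1/(2a-|\alpha|)},
$$
where now all $d$ variables are differentiated. For large $n$, this function is as small as we wish on a small fixed ball $B_\delta$. For $x=(t_0,y_0)\in B_\delta$ with $\rho(x)>0$, put
$$
f_x(X)=\rho(x)^{-2a}f(x+\rho(x)X),\qquad X=(T,Y),\qquad \tau=t_0/\rho(x).
$$
The largest derivative of $f_x$ of order at most two at $0$ has absolute value $1$. Since $2a=\min(s,3)$, the $f_x$ are bounded in $\mathrm{Lip}^s(B_2)$. As in Step 2 above, $\rho$ is slowly varying.

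We claim that on a ball of fixed radius,
$$
f_x=|G|^2+(T+\tau)\Lambda,\qquad\Lambda\ge0,\qquad\|G\|_a+\|\Lambda\|_b\le C, \tag{4.5}
$$
where $G$ has boundedly many components.

*Small $\tau$.* For $|\tau|\le\tau_0$ with $\tau_0$ small, each translate $f_x(T-\tau,Y)$ has a derivative of order at most two of size at least $1/2$ at the origin. These translates form a bounded family with no limit of type V. By Lemmas 4.1 and 4.3, it is certifiable on some $B_r$. This proves (4.5) on $B_{\tau_1}$ when $|\tau|\le\tau_1:=\min(\tau_0,r/2)$.

*The case $\tau>\tau_1$.* Here $f_x\ge0$ on $B_{\tau_1}$. Use Theorem 1.1 and $\Lambda=0$.

*The case $\tau<-\tau_1$.* Take a constant $G$ whose square bounds all the $f_x$. On $B_{\tau_1/2}$, take $\Lambda=(G^2-f_x)/|T+\tau|$.

The claim is proved. Apply Lemma A.1 with $\varepsilon\le\tau_1/2$. On the $j$-th ball, (4.5) becomes $f=|g_j|^2+t\lambda_j$, with
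$$
g_j=\rho_j^{\,a}G_j(X),\qquad\lambda_j=\rho_j^{2a-1}\Lambda_j(X).
$$
Since $f=0$ where $\rho=0$, we have on $B_\delta$
$$
f=\sum_j|\chi_jg_j|^2+t\sum_j\chi_j^2\lambda_j .
$$
As $2a-1\ge b$, Lemma A.1 gives the bounds in (2.2). This completes the proof of Theorem 2.1. ∎

## 5. Limits on the regularity

Every certificate satisfies $|g|^2\le f$ on $K$, with equality where all the constraints vanish. Parts (a) and (c) use only this property.

*Proof of Theorem 1.3(a).* Let $p=s-2\in(1,2]$ and $q=p/(p-1)\ge2$. The function
$$
f(t,z,w)=t^3-3w^2z^2t+2z^2\Big(\frac{|z|^p}{p}+\frac{|w|^{3q}}{q}\Big)
$$
is of class $\mathrm{Lip}^s$, and for $s=4$ it is the stated polynomial. We can rewrite it as
$$
f=(t+2|wz|)(t-|wz|)^2+2z^2\Big(\frac{|z|^p}{p}+\frac{|w|^{3q}}{q}-|z||w|^3\Big).
$$
By Young's inequality, $f\ge0$ for $t\ge0$.

For small $r>0$, take $w=r^{(s-3)/3}$ and $\alpha=wr=r^{s/3}$. Young's inequality is an equality at $z=r$. So $f(\alpha,r,w)=0$ and $f(0,r,w)=2\alpha^3$. Hence $g(\alpha,r,w)=0$ and $|g(0,r,w)|=\sqrt{2\alpha^3}$. For some $t\in[0,\alpha]$ we therefore have
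$$
|\partial_tg(t,r,w)|\ge\sqrt{2\alpha}=\sqrt2\,r^{s/6}.
$$
On the other hand, $f(t,0,w)=t^3$ forces $\partial_tg(0,0,w)=0$. The two points are at distance at most $2r$. So $\partial_tg$ is not Hölder continuous with any exponent above $s/6$. ∎

*Proof of Theorem 1.3(b).* Let $2<s<4$. Choose $\chi\in C_c^\infty((1/2,2))$ with $0\le\chi\le1$ and $\chi(1)=1$. Put
$$
f=(t+w^2y)^2-\psi,\qquad \psi=\begin{cases}w^4y^2\,\chi(w^4/y^{s-2})&\text{if }y>0,\\0&\text{if }y\le0.\end{cases}
$$
Clearly $f\ge0$ for $t\ge0$. For small $y>0$, we have $|w|\asymp y^{(s-2)/4}\ge y$ on the support of $\psi$. This gives $|\partial^\alpha\psi|\le C_\alpha y^{s-|\alpha|}$, so $f\in\mathrm{Lip}^s$.

Suppose $\lambda\in\mathrm{Lip}^\sigma$ with $1<\sigma\le2$. A zero of $f$ with $t=0$ minimizes $f-t\lambda$, so $\lambda=\partial_tf$ there. With $w=r^{(s-2)/4}$, we obtain
$$
\lambda(0,0,w)=0,\qquad \lambda(0,r,w)=2r^{s/2}.
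$$
The gradient of $\lambda\ge0$ vanishes at the first point. So $2r^{s/2}\le Cr^\sigma$, and $\sigma\le s/2$.

For the quartic, let $y\in\mathbb R^3$ and put
$$
e=y_1y_2+y_2y_3+y_3y_1,\qquad \beta=2e-|y|^2,
$$
$$
P=y_1^2(y_2-y_3)^2+y_2^2(y_3-y_1)^2+y_3^2(y_1-y_2)^2 .
$$
The form $P$ vanishes only on the three axes and on the diagonal, and $\beta(1,1,1)=3$. So on the unit sphere, $P+(\beta_+)^2$ vanishes only on the axes. Near an axis, $P$ is bounded below by a multiple of the squared distance to it, and $e^2$ is bounded above by such a multiple. Hence $\varepsilon e^2\le P+(\beta_+)^2$ for some $\varepsilon>0$. It follows that
$$
f=(t+\beta)^2+P-\varepsilon e^2
$$
is non-negative for $t\ge0$.

If $y$ lies on an axis and $t=|y|^2>0$, then $f=0$, so $\lambda=0$. Suppose that $\lambda\ge0$ has a second order Taylor expansion at $0$. Its constant and linear parts then vanish. Its quadratic part is positive semi-definite and vanishes on the three axes of $y$, hence on all of $\{t=0\}$.

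At the point $(t,y)=(-3r^2,r,r,r)$ we thus have $\lambda=o(r^2)$, and
$$
|g|^2=f-t\lambda=-9\varepsilon r^4+o(r^4)<0 ,
$$
a contradiction. ∎

*Proof of Theorem 1.3(c).* Let $\eta=\eta(z)=e^{-1/z^2}$, with $\eta(0)=0$. Define the smooth function
$$
f(t_1,t_2,y,z)=(t_1+t_2)^2+\eta^2y^2-2\eta y\big(t_1+\operatorname{sgn}(z)\,t_2\big).
$$
It equals $(t_1+t_2-\eta y)^2$ for $z\ge0$, and $(t_1-t_2-\eta y)^2+4t_1t_2$ for $z\le0$. So it is non-negative on $K$.

Fix $z\ne0$. Then $f$, and hence $g$, vanishes on the rays spanned by $(\eta,0,1)$ and $(0,\eta,\operatorname{sgn}z)$ in the variables $(t_1,t_2,y)$. Also $|g(0,0,y,z)|=\eta|y|$. If $g\in C^1$, then at $(0,0,0,z)$,
$$
|\partial_yg|=\eta,\qquad \eta\,\partial_{t_1}g=-\partial_yg,\qquad \eta\,\partial_{t_2}g=-\operatorname{sgn}(z)\,\partial_yg .
$$
Thus $\partial_{t_1}g\cdot\partial_{t_2}g=\operatorname{sgn}z$, which is not continuous. ∎

*Proof of Corollary 1.4.* All the examples extend to higher dimension by adding variables.

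In part 1, sufficiency is Theorem 1.2. Necessity follows from [2] for $s>4$. For $k=1$ and $3<s\le4$, it follows from Theorem 1.3(a), since $1+s/6<s/2$. For $k\ge2$, it follows from Theorem 1.3(c).

For part 2, apply Theorem 1.2 with $s=4$. The square root of a non-negative $C^{1,1}$ function is locally Lipschitz, and that of a non-negative Lipschitz function is of class $\mathrm{Lip}^{1/2}$. This gives the three exponents.

Optimality for $k=0$ is again [2]. For $k=1$, use the quartic of Theorem 1.3(b). There $S_1(0)=0$, and a sum of squares of $C^1$ functions has a second order expansion at each of its zeros.

For $k\ge2$, take $f=t_1t_2$ on $\{t_1,t_2\ge0\}$. Then $S_1(0)=S_2(0)=0$, since $f$ vanishes on both half-axes. If $\sigma>1/2$, this gives $S_1,S_2=o(|t|)$ on the $(t_1,t_2)$-plane. Then $S_0=t_1t_2+o(|t|^2)$ takes negative values, a contradiction. ∎

## 6. Discussion and possible extensions

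Under (LI), certificates always exist for $C^{1,1}$ functions. The range of $s$ in which they keep half the regularity of $f$ is set by the number of weakly active constraints. We mention three further questions.

The first is the exact regularity of the squares when the degeneracy is one and $3<s\le4$. For $d\ge3$, our results place the best exponent between $3/2$ and $1+s/6$. For smooth or polynomial $f$, it lies between $3/2$ and $5/3$. Our proof stops at $3/2$ because the rescaling of Section 4.4 must keep the cubic terms bounded.

The second concerns outputs in the positive semi-definite cone, which [12] also proposes. Smooth functions with such values have locally Lipschitz square roots [16], and Korobenko and Sawyer [10] give obstructions to more regular factors of size three. An argument close to that of Theorem 1.3(c) shows that $C^1$ factors can already fail in size two. With $\eta=e^{-1/z^2}$, consider
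$$
\begin{pmatrix}(x+\eta)^2+y^2&2\operatorname{sgn}(z)\,\eta y\\2\operatorname{sgn}(z)\,\eta y&(x-\eta)^2+y^2\end{pmatrix}.
$$
This matrix is smooth and positive semi-definite, with determinant $(x^2+y^2-\eta^2)^2$. Suppose it is the Gram matrix of two $C^1$ maps $u,v$. Then $u(-\eta,0,z)=v(\eta,0,z)=0$. Evaluating $u\cdot v/\eta^2$ at $(0,\eta,z)$ and letting $z\to0^\pm$ shows that $(u_x+u_y)\cdot(v_y-v_x)$ equals both $2$ and $-2$ at the origin. This example does not address $2\times2$ matrices in two variables.

The third is to convert the uniform bounds of Theorem 2.1 into error estimates for constrained kernel methods.

## Appendix A. Partitions of unity at a variable scale

This construction is classical [7]. Let $U\subset\mathbb R^n$, and let $\rho$ be a continuous function with $0<\rho\le1$ on $U$. We call $\rho$ *slowly varying* if, for some $\kappa>0$,
$$
x\in U,\quad|x'-x|\le\kappa\rho(x)\quad\Longrightarrow\quad\tfrac12\rho(x)\le\rho(x')\le2\rho(x).
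$$

**Lemma A.1.** *Let $\rho$ be slowly varying and $0<\varepsilon\le\kappa/2$. There are points $x_j\in U$, with $\rho_j=\rho(x_j)$, and functions $\chi_j\in C_c^\infty(B(x_j,\varepsilon\rho_j))$, with the following properties.*

1. *$\sum\chi_j^2=1$ on $U$, and $|\partial^\alpha\chi_j|\le C_{\alpha,n,\varepsilon}\,\rho_j^{-|\alpha|}$.*
2. *Each ball meets fewer than $N(n)$ others, whose radii are within a factor $2$ of its own. The balls split into $N(n)$ families of disjoint balls.*
3. *Let $\sigma'\ge\sigma>0$ and $u_j=\rho_j^{\sigma'}V_j((x-x_j)/\rho_j)$, with $\|V_j\|_\sigma\le1$ on $B_\varepsilon$. Over each family, the sums of the $\chi_ju_j$ and of the $\chi_j^2u_j$ have $\mathrm{Lip}^\sigma(\mathbb R^n)$ norm at most $C_{\sigma,n,\varepsilon}$.*

*Proof.* Choose a maximal family of disjoint balls $B(x_j,\varepsilon\rho_j/10)$ with $x_j\in U$. If two balls $B(x,\varepsilon\rho(x))$ centered in $U$ meet, slow variation at the center of the larger one shows that their radii are within a factor $2$. By maximality, the balls $B(x_j,\varepsilon\rho_j/2)$ cover $U$. A volume count and a greedy coloring give property 2.

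Take rescaled bump functions $\psi_j$, equal to $1$ on these half balls. Set $\chi_j=\psi_j\,\omega(\sum_k\psi_k^2)$, where $\omega$ is smooth and $\omega(u)=u^{-1/2}$ for $u\ge1$. This gives property 1.

By scaling, each term in property 3 is bounded in $\mathrm{Lip}^\sigma(\mathbb R^n)$. At any two points, at most two terms of one family contribute. The finite partial sums are thus uniformly bounded in $\mathrm{Lip}^\sigma$, and so is their pointwise limit. ∎

## Appendix B. Morse lemma

We use the following standard one-variable form, with $s$ and $a$ as in (2.1).

**Lemma B.1.** *Let $E(u,z)$ be of class $\mathrm{Lip}^s$ on the product of a bounded interval and a ball, with $\partial_u^2E\ge\gamma>0$. Suppose that each $E(\cdot,z)$ has an interior minimizer $\theta(z)$. Put*
$$
D(z)=E(\theta(z),z),\qquad S=\operatorname{sgn}(u-\theta)\sqrt{E-D}.
$$
*Then $E=S^2+D$, with $\theta\in\mathrm{Lip}^{s-1}$, $D\in\mathrm{Lip}^s$ and $S\in\mathrm{Lip}^{2a-1}$. Their norms are bounded in terms of $s$, $\|E\|_s$, $\gamma$ and the domain.*

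*Proof.* The implicit function theorem, applied to $\partial_uE=0$, gives the bound on $\theta$. Then $\nabla D=(\nabla_zE)(\theta(z),z)$ is of class $\mathrm{Lip}^{s-1}$.

With $u_r=\theta+r(u-\theta)$, Taylor's formula gives $E-D=(u-\theta)^2P$ and $\nabla(E-D)=(u-\theta)Q$, where
$$
P=\int_0^1(1-r)\,\partial_u^2E(u_r,z)\,dr\ge\frac\gamma2,\qquad Q=\int_0^1(\partial_u\nabla E)(u_r,z)\,dr .
$$
Both are bounded in $\mathrm{Lip}^{2a-2}$.

We have $S=(u-\theta)\sqrt P$. Off the graph of $\theta$, this gives $\nabla S=Q/(2\sqrt P)$. On the graph, $S$ is differentiable with gradient $\sqrt P\,\nabla(u-\theta)$. Differentiating $\partial_uE(\theta(z),z)=0$ shows that $Q=2P\,\nabla(u-\theta)$ there. So $\nabla S=Q/(2\sqrt P)$ everywhere, and $S\in\mathrm{Lip}^{2a-1}$. ∎
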